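# Second- and Third-Order Aggregation Error in Data-Shielded Integrative Regression with Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When individual records cannot leave their studies, a joint sparse regression must be fitted from summary statistics. The SHIR estimator of Cai, Liu and Xia does this with one matrix and one vector per study. For $p$ covariates, $s_0$ of them active, and about $n$ subjects per study, its published risk bound contains an aggregation term of order at least $\sqrt{s_0}\,\varepsilon^2$, where $\varepsilon^2=s_0\log p/n$. We consider high-dimensional models with sub-Gaussian covariates and scores, well-conditioned Hessians, a convex loss with bounded Lipschitz curvature, and $\varepsilon\to0$. In this setting we reduce the aggregation term of the same estimator to $\varepsilon^2$, which squares the sparsity level up to which it is negligible. For correctly specified logistic models, new observation weights reduce it to $\varepsilon^3$ with no extra communication. When the aggregation term is negligible and the number of studies is not too large, each estimator differs from the pooled-data estimator by less than the order of the pooled rate. Both orders are sharp in logistic regression with at least one heterogeneous slope and standard local LASSO tuning. No procedure based on SHIR's summaries improves on $\varepsilon^2$ in the worst case, and no weights depending only on the fitted value and the response improve on $\varepsilon^3$.

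**Keywords:** DataSHIELD; distributed learning; heterogeneity; high dimensionality; rate optimality.

## 1 Introduction

### 1.1 Background

Hospitals and cohort studies often wish to fit a regression model together but may exchange only summary statistics. This requirement is known as the DataSHIELD constraint (Wolfson et al., 2010). Each exchange may need human approval, so a single round is preferable. The covariate distributions and some regression coefficients typically vary between studies. The natural benchmark is the estimator computed from the pooled individual patient data (IPD), and the statistical question is how much accuracy is lost by using summaries instead.

### 1.2 Related Work

Cai, Liu and Xia (2019), hereafter CLX, introduced SHIR, which combines quadratic expansions of the local losses at the local LASSO estimates. Let there be $M$ studies, let $N=Mn$, and put $\varepsilon=(s_0\log p/n)^{1/2}$. Their Theorem 1 bounds the prediction error by a multiple of

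$$
\{s_0(\log p+M)/N\}^{1/2}+B\sqrt{s_0}\,\varepsilon^2, \tag{1}
$$

where $B\ge1$ bounds the covariates. The bound on the estimation error is $\sqrt{s_0}$ times (1). When the second term is negligible, their Theorem 2 shows that SHIR with a slightly larger penalty has error no greater than that of IPD, up to lower-order terms. This condition forces $s_0=o(\sqrt n)$.

Similar restrictions appear elsewhere. The guarantees for aggregating debiased LASSO estimators reach the pooled rate when $M=O\{n/(s_0^2\log p)\}$, or under stronger conditions (Lee et al., 2017; Battey et al., 2018; Maity et al., 2022). The multi-round analysis of Wang et al. (2017) takes $n\gtrsim s_0^2\log p$. Gao et al. (2026) analyze quadratic summaries for streaming data under design and smoothness assumptions close to ours, and need $s_0\log p=o(\sqrt n)$ for equal batches. In low dimensions, Montagnani et al. (2026) gain accuracy in simulations by also transmitting the tensor of third derivatives.

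We draw on several earlier ideas. Bellec and Kuchibhotla (2019) compare a penalized estimator with its quadratic approximation in a single sample. Their bound for nonquadratic losses carries a factor $1+\varepsilon^3\sqrt n$. We avoid such a factor through uniform Hessian concentration, which Fan et al. (2019) use for $p<n$. Bounding the selected model size through sparse eigenvalues follows Zhang and Huang (2008) and Belloni and Chernozhukov (2013). Scaling a group penalty by its noise level follows Lounici et al. (2011). Our logistic weights are, up to a constant, the acceptance probabilities of local case-control sampling (Fithian and Hastie, 2014). We use them to linearize the score, together with cross-fitting (Chernozhukov et al., 2018).

### 1.3 Our Contribution

We assume sub-Gaussian covariates and scores, well-conditioned Hessians, a loss with bounded Lipschitz curvature, comparable study sizes, $\log N=O(\log p)$ and $\varepsilon\to0$. Under these conditions we prove four results.

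1. **A smaller bound for SHIR.** The second term of (1) can be replaced by $\varepsilon^2$, even under model misspecification. If only $s_\alpha$ effects are heterogeneous, a penalty tuned to $s_0/s_\alpha$ also lowers the first term to $\{(s_0\log p+s_\alpha M)/N\}^{1/2}$.
2. **Third-order accuracy at the same communication cost.** For correctly specified logistic models, a reweighted SHIR has aggregation term $\varepsilon^3$.
3. **Equivalence of the estimators.** Suppose the aggregation term is negligible and the pooled rate is $o(M^{-1/2})$. Then the distance to the IPD estimator, at the same tuning parameters, is of smaller order than the pooled rate.
4. **Matching lower bounds.** For logistic models that allow a heterogeneous slope, with the local tuning of Section 3.2, $\varepsilon^2$ is unimprovable from SHIR's summaries. The order $\varepsilon^3$ is unimprovable from moments weighted by functions of the local fitted value and the response.

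### 1.4 Outline of the Paper

Section 2 gives the model and Section 3 the estimators. Section 4 states the results and compares them with (1). Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Sparse Integrative Analysis

The $M$ studies are independent. Study $m$ holds $n_m$ i.i.d. pairs $(X_i^{(m)},Y_i^{(m)})$, where $X_i^{(m)}\in\mathbb R^p$ has first coordinate one. Put $N=\sum_mn_m$ and $n=N/M$. We drop the superscript $m$ when the study is clear. For a loss $f(a,y)$, let $f'$ and $f''$ denote derivatives in $a$, and define

$$
\beta_0^{(m)}=\arg\min_b\mathsf Ef(b^{\mathsf T}X_i,Y_i),\qquad
\widehat{\mathcal L}_m(b)=\frac1{n_m}\sum_if(b^{\mathsf T}X_i,Y_i),\qquad
\eta_i=X_i^{\mathsf T}\beta_0^{(m)}.
$$

For an array $\beta=(\beta^{(1)},\dots,\beta^{(M)})$, covariate $j$ has average effect $\mu_j=M^{-1}\sum_m\beta_j^{(m)}$ and heterogeneous effect $\alpha_j=(\beta_j^{(m)}-\mu_j)_{m\le M}$. Let $\mathcal S_0$ contain the intercept and every covariate active in some study. Let $\mathcal S_\alpha$ contain the intercept and every $j$ with $\alpha_{0j}\ne0$. We assume $|\mathcal S_0|\le s_0$ and $|\mathcal S_\alpha|\le s_\alpha$, where $s_\alpha\le s_0\le p$.

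The mixture penalty of CLX and the IPD estimator are

$$
\rho(\beta)=\sum_{j\ge2}\big(|\mu_j|+\lambda_g\|\alpha_j\|_2\big),\qquad
\widehat\beta_{\rm IPD}=\arg\min_\beta\{\widehat{\mathcal L}(\beta)+\lambda\rho(\beta)\},
$$

where $\widehat{\mathcal L}(\beta)=N^{-1}\sum_mn_m\widehat{\mathcal L}_m(\beta^{(m)})$.

## 3 SHIR and Reweighted SHIR

### 3.1 The Methods

In both methods, study $m$ sends $n_m$, a positive semidefinite matrix $H_m$ and a vector $g_m$. The central site minimizes $F(\beta)+\lambda\rho(\beta)$, where

$$
F(\beta)=\frac1N\sum_mn_m\Big\{\tfrac12\beta^{(m)\mathsf T}H_m\beta^{(m)}-g_m^{\mathsf T}\beta^{(m)}\Big\}. \tag{2}
$$

CLX use $2F$, which only rescales $\lambda$. Let $\widehat b_m$ minimize $\widehat{\mathcal L}_m(b)+\lambda_m\sum_{j\ge2}|b_j|$. Their estimator $\widehat\beta_{\rm SHIR}$ uses

$$
H_m=\widehat H_m:=\nabla^2\widehat{\mathcal L}_m(\widehat b_m),\qquad
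g_m=\widehat H_m\widehat b_m-\nabla\widehat{\mathcal L}_m(\widehat b_m).
$$

For the reweighted estimator $\widehat\beta_w$, split each study into two fixed halves whose sizes differ by at most one. Fit the LASSO on each half. Let $a_i$ be the linear predictor of subject $i$ under the fit from the other half. Given a weight function $w\ge0$, use

$$
H_m=\frac1{n_m}\sum_iw(a_i,Y_i)X_iX_i^{\mathsf T},\qquad
g_m=\frac1{n_m}\sum_i\{w(a_i,Y_i)a_i-f'(a_i,Y_i)\}X_i. \tag{3}
$$

Throughout, $K\ge1$ is a fixed constant.

**Definition 1 (Order of a weight).** Fix $q\ge2$. A weight $w$ has *order* $q$ if $0\le w\le K$, $w$ is $K$-Lipschitz in its first argument, and in every study, for almost every $X$ and all real $t$,

$$
\big|\mathsf E\{f'(\eta+t,Y)-f'(\eta,Y)-t\,w(\eta+t,Y)\mid X\}\big|\le K|t|^q.
$$

If $f''$ takes values in $[0,K]$ and is $K$-Lipschitz, then $w=f''$ has order two. Write $\sigma(a)=1/(1+e^{-a})$.

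**Proposition 1.** *For the logistic loss $f(a,y)=\log(1+e^a)-ya$ with $\mathsf P(Y=1\mid X)=\sigma(\eta)$, the weight*

$$
w(a,y)=\tfrac12|y-\sigma(a)| \tag{4}
$$

*has order three.*

**Remark 1.** With (4), the objective (2) is weighted least squares with working response $a_i+2$ for cases and $a_i-2$ for controls. The Hessian weight is the slope of $\sigma$ at $a_i$, whereas exact linearization needs its secant slope between $a_i$ and $\eta_i$. The response carries information about $\eta_i$, and (4) uses it to match the secant slope to one more order in expectation.

### 3.2 Tuning Parameter Selection

Write $\lambda_g=\gamma M^{-1/2}$. We allow any $\gamma\geq1$ in the following range, and define the corresponding pooled rate $r$:

$$
\gamma^2\le\gamma_*^2:=\min\Big\{1+\frac M{\log p},\ \frac{s_0}{s_\alpha}\Big\},\qquad
r=\frac1\gamma\Big\{\frac{s_0(\log p+M)}N\Big\}^{1/2}. \tag{5}
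$$

The choice $\gamma=1$ is the scaling of CLX and gives the first term of (1). The choice $\gamma=\gamma_*$ gives $r^2\asymp(s_0\log p+s_\alpha M)/N$. We take

$$
\lambda_m=C_1(\log p/n)^{1/2},\qquad \lambda=C_2(r+\varepsilon^q)/\sqrt{s_0}, \tag{6}
$$

where $q=2$ for SHIR and $q$ is the order of $w$ for $\widehat\beta_w$. Here $C_1$ is any sufficiently large constant, and $C_2$ is any constant that is sufficiently large given $C_1$.

## 4 Theoretical Results

### 4.1 Notation and Conditions

Limits are taken as $n\to\infty$, and $p,M,s_0,s_\alpha$ may all grow. Positive constants $c,C$ do not depend on these quantities. For an array $v$ with effects $(\mu_j,\alpha_j)$, define

$$
\|v\|^2=\frac1M\sum_m\|v^{(m)}\|_2^2,\qquad
\|v\|_{\widehat H}^2=\frac1N\sum_mn_mv^{(m)\mathsf T}\widehat H_mv^{(m)},\qquad
\|v\|_\rho=\sum_{j\ge1}\big(|\mu_j|+\lambda_g\|\alpha_j\|_2\big).
$$

The last two are the prediction and estimation losses of CLX, with the prediction loss normalized as in their compatibility condition. We bound all three through

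$$
\mathcal E(v)=\|v\|+\|v\|_{\widehat H}+s_0^{-1/2}\|v\|_\rho.
$$

Let $\|Z\|_{\psi_2}=\sup_{t\ge1}t^{-1/2}(\mathsf E|Z|^t)^{1/t}$, and let $\bar H_m=\mathsf E\{f''(\eta,Y)XX^{\mathsf T}\}$ in study $m$.

**Condition 1.** In every study, $\|u^{\mathsf T}X\|_{\psi_2}\le K\|u\|_2$ for all $u$, and the smallest eigenvalue of $\bar H_m$ is at least $1/K$.

**Condition 2.** The function $f''(\cdot,y)$ takes values in $[0,K]$ and is $K$-Lipschitz. In every study, $\|f'(\eta,Y)\|_{\psi_2}\le K$.

**Condition 3.** We have $n/K\le n_m\le Kn$, $\log N\le K\log p$ and $s_0\log p=o(n)$.

**Remark 2.** CLX assume a compatibility condition, error rates for the local LASSO, and coordinatewise bounds on the design. They point to sub-Gaussian designs as a setting for their conditions, with $B\asymp\{\log(pN)\}^{1/2}$. We work directly in that setting and also bound $f''$, so our conditions are not implied by theirs. They cover linear and logistic regression. They require neither a correct model nor a sparse inverse Hessian.

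### 4.2 Prediction and Estimation Risk

**Theorem 1 (Risk bounds for SHIR).** *Assume Conditions 1–3 and the tuning (5)–(6) with $q=2$. With probability tending to one, $\widehat\beta_{\rm SHIR}$ is unique and*

$$
\mathcal E(\widehat\beta_{\rm SHIR}-\beta_0)\le C\Big(r+\frac{s_0\log p}n\Big).
$$

**Theorem 2 (Risk bounds for reweighted SHIR).** *Assume Conditions 1–3, let $w$ have order $q$, and use the tuning (5)–(6). With probability tending to one, $\widehat\beta_w$ is unique and $\mathcal E(\widehat\beta_w-\beta_0)\le C(r+\varepsilon^q)$. In particular, for correctly specified logistic models and the weight (4),*

$$
\mathcal E(\widehat\beta_w-\beta_0)\le C\Big\{r+\Big(\frac{s_0\log p}n\Big)^{3/2}\Big\}.
$$

Neither theorem restricts $M$ beyond Condition 3.

### 4.3 Asymptotic Equivalence with the IPD Estimator

**Theorem 3 (Asymptotic equivalence).** *Let $\widehat\beta$ be the estimator of Theorem 1 or Theorem 2, under the assumptions of that theorem. Suppose also that $\varepsilon^q=O(r)$ and $Mr^2=o(1)$. Compute $\widehat\beta_{\rm IPD}$ with the same $\lambda$ and $\lambda_g$. With probability tending to one,*

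$$
\mathcal E(\widehat\beta_{\rm IPD}-\beta_0)\le Cr,\qquad
\mathcal E(\widehat\beta-\widehat\beta_{\rm IPD})\le C\big(\varepsilon^q+\sqrt M\,r^2\big).
$$

*If $\varepsilon^q=o(r)$, it follows that $\mathcal E(\widehat\beta-\widehat\beta_{\rm IPD})=o_{\mathsf P}(r)$.*

By the triangle inequality, the last conclusion gives both inequalities in Theorem 2 of CLX and also their reverses. No enlargement of the penalty is needed.

**Remark 3.** The condition $Mr^2=o(1)$ makes the IPD estimator consistent in every study. For $\gamma=1$ it reads $s_0(\log p+M)=o(n)$. It follows from the growth rate $M=o\{(N/\log p)^{1/2}/(Bs_0)\}$ that CLX state for their equivalence result at the end of their Section 4.5.

### 4.4 Lower Bounds

We now show that neither a finer analysis nor a different central procedure can lower these aggregation terms.

**Definition 2 (Weighted moment summary).** Such a summary consists of a study's LASSO fits on its whole sample and on its two halves, with any finite collection of sums

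$$
\sum_{i\in I}w(b^{\mathsf T}X_i,Y_i)X_iX_i^{\mathsf T},\qquad
\sum_{i\in I}z(b^{\mathsf T}X_i,Y_i)X_i.
$$

Here $I$ is the whole sample or a half, $b$ is one of the three fits, and $w,z$ are arbitrary nonrandom functions. The summary has *response-free matrix weights* if no $w$ depends on its second argument.

The summaries (3) are of this form. In logistic regression, SHIR's summaries have response-free matrix weights.

**Theorem 4 (Lower bounds).** *Assume Condition 3, $2\le s_\alpha\le s_0$ and $3\le s_0\le p$. Let $\mathcal P$ be the class of correctly specified logistic models with these sparsity bounds that satisfy Conditions 1–2. Use $\lambda_m$ from (6), and let $K$ and $C_1$ exceed suitable absolute constants. Set $q=2$ for summaries with response-free matrix weights, and $q=3$ for general weighted moment summaries. For all large $n$, every estimator $\widehat\beta$ based on the summaries satisfies*

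$$
\sup_{\mathsf P\in\mathcal P}\mathsf P\Big(\|\widehat\beta-\beta_0\|\ge c\,\varepsilon^q
\ \text{ and }\ \|\widehat\beta-\beta_0\|_\rho\ge c\sqrt{s_\alpha}\,\varepsilon^q\Big)\ge c.
$$

The terms $\varepsilon^2$ and $\varepsilon^3$ are thus sharp in $\|\cdot\|$, and also in $\|\cdot\|_\rho$ when $s_\alpha\asymp s_0$. If $\varepsilon^q/r\to\infty$, no estimator based on these summaries attains the rate $r$ uniformly over $\mathcal P$.

### 4.5 Comparison with the Earlier Bound

Take $\gamma=1$ and put $G=\min(M,\log p)$, so that $r^2\asymp\varepsilon^2/G$.

| Result | Aggregation term | Negligible when |
|---|---|---|
| CLX | $B\sqrt{s_0}\,\varepsilon^2$ | $s_0\ll B^{-1}\{n/(G\log p)\}^{1/2}$ |
| Theorem 1 | $\varepsilon^2$ | $s_0\ll n/(G\log p)$ |
| Theorem 2, logistic | $\varepsilon^3$ | $s_0\ll n/(\sqrt G\log p)$ |

For bounded $M$, SHIR is therefore equivalent to IPD throughout the range $s_0\log p=o(n)$.

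Reweighting matters most when there are many similar studies. Suppose $\log p\asymp\log n$, $s_0\log p\asymp n^{3/4}$ and $s_\alpha=2$. The bound (1) then diverges for every $M$. With $\gamma=\gamma_*$, SHIR is equivalent to IPD for $M=o(n^{1/4})$, and reweighted logistic SHIR for $M=o(n^{1/2})$. By Theorem 4, neither exponent can be increased within the corresponding class of summaries.

## 5 Discussion

Under Conditions 1–3, the aggregation error of SHIR is at most of the order of the squared local LASSO rate. In a correct logistic model, response-dependent weights replace the square by a cube.

The third-order guarantee uses correct specification, while Theorem 1 does not. Theorem 4 concerns the summaries of Definition 2 with the stated local tuning. It does not cover higher-order tensors, randomized weights or further rounds. Our tuning is theoretical, and we have not analyzed data-driven choices. Like SHIR, the reweighted method releases only sums over subjects and carries no differential privacy guarantee.

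## Supplementary Material

### A.1 A Deterministic Lemma

Let a Euclidean space be an orthogonal sum of blocks, indexed by $g$, with weights $1\le\gamma_g\le\sqrt{s_0}$. The *size* of a set $\mathcal T$ of blocks is $|\mathcal T|_\gamma=\sum_{g\in\mathcal T}\gamma_g^2$. A vector is *$k$-sparse* if it is supported on a set of size at most $k$. Put $\|z\|_{(k)}=\max_{|\mathcal T|_\gamma\le k}\|z_{\mathcal T}\|$. Let $\rho(v)=\sum_{g\notin\mathcal U}\gamma_g\|v_g\|$, and let $\beta_0$ be supported on a set $\mathcal S\supseteq\mathcal U$ of size at most $2s_0$.

**Lemma 1.** *Given $0<\kappa\le\bar\kappa$ and $\lambda>0$, put*

$$
D=1+5\bar\kappa/\kappa,\qquad k=(D^2+3)s_0,\qquad R=5\lambda\sqrt{s_0}/\kappa.
$$

*Let $F$ be convex and twice continuously differentiable, and suppose that*

*(i) $\|\nabla F(\beta_0)\|_{(k)}\le\lambda\sqrt{s_0}$;*

*(ii) $\kappa\|v\|^2\le\langle v,\nabla^2F(\beta)v\rangle\le\bar\kappa\|v\|^2$ whenever $v$ and $\beta$ are $k$-sparse and $\|\beta-\beta_0\|\le R$.*

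*Then $Q=F+\lambda\rho$ has a unique minimizer $b$. It satisfies $\|b-\beta_0\|\le R$, and $b$ and $\beta_0$ are supported on a common set of size at most $k$.*

*Proof.* Call $\mathcal T$ admissible if $\mathcal T\supseteq\mathcal S$ and $|\mathcal T|_\gamma\le k$. If $v$ is supported on an admissible set and $\|v\|=R$, then

$$
Q(\beta_0+v)-Q(\beta_0)\ge\tfrac12\kappa R^2-(1+\sqrt2)\lambda\sqrt{s_0}\,R>0.
$$

By convexity and (ii), $Q$ has a unique minimizer among vectors supported on $\mathcal T$, and it lies within distance $R$ of $\beta_0$. Among these finitely many restricted minimizers, let $b$ have the smallest value of $Q$.

The Hessian is positive semidefinite, so (ii) bounds its bilinear form by $\bar\kappa$ on pairs of $k$-sparse unit vectors. Hence

$$
\|\nabla F(b)\|_{(k)}\le\lambda\sqrt{s_0}+\bar\kappa R=D\lambda\sqrt{s_0}.
$$

Let $\mathcal A=\{g:\|\nabla_gF(b)\|\ge\lambda\gamma_g\}$. If $|\mathcal A|_\gamma>D^2s_0$, adding its blocks one at a time gives a subset with size in $(D^2s_0,(D^2+1)s_0]$. This contradicts the last display. So $\mathcal T_*=\mathcal A\cup\mathcal S$ has size at most $k-s_0$.

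Stationarity at the nonzero blocks shows that $b$ is supported on $\mathcal T_*$. For every $g$, the set $\mathcal T_*\cup\{g\}$ is admissible, so changing block $g$ cannot lower $Q(b)$. Since $F$ is differentiable and $\rho$ is separable, $0\in\partial Q(b)$. Thus $b$ is a global minimizer.

The optimality conditions give $\langle\nabla F(b),b\rangle=-\lambda\rho(b)$ and $\nabla_gF(b)=0$ for $g\in\mathcal U$. For any $b'$, convexity then yields

$$
Q(b')-Q(b)\ge\sum_{g\notin\mathcal U}\{\lambda\gamma_g-\|\nabla_gF(b)\|\}\|b'_g\|.
$$

Every coefficient is nonnegative, and those outside $\mathcal T_*$ are positive. So every minimizer is supported on $\mathcal T_*$ and equals $b$. ∎

We apply the lemma in two spaces. For a local LASSO, the blocks are the coordinates of $\mathbb R^p$, with unit weights.

For arrays, we use the inner product associated with $\|\cdot\|$. Since $\|\beta\|^2=\sum_j(\mu_j^2+M^{-1}\|\alpha_j\|_2^2)$, the effects $\mu_j$ and $\alpha_j$ form orthogonal blocks. Weights $1$ and $\gamma$ give the mixture penalty, with $\mathcal U$ the two intercept blocks. By (5), $\gamma^2\le s_0$, and we may take $|\mathcal S|_\gamma\le s_0+\gamma^2s_\alpha\le2s_0$. In a $k$-sparse array, each study's vector has at most $k$ nonzero entries. In this inner product, the $m$th component of $\nabla\widehat{\mathcal L}(\beta)$ is $(n_m/n)\nabla\widehat{\mathcal L}_m(\beta^{(m)})$.

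From now on, fix $\kappa=1/(2K^2)$ and $\bar\kappa=3K^4$, so that $k=O(s_0)$. The eigenvalues of $\bar H_m$ lie in $[1/K,2K^3]$. Consequently (ii) holds in either space once the relevant Hessians are uniformly within $o(1)$ of $\bar H_m$ on sparse vectors.

### A.2 Concentration

We use three standard facts (Vershynin, 2018, Sections 2.7, 2.8, 4.2 and 4.4).

- A product of two sub-Gaussian variables is sub-exponential.
- A sum of at most $\ell$ independent centered variables with bounded sub-exponential norms exceeds $t$ in absolute value with probability at most $2\exp\{-c\min(t^2/\ell,t)\}$. This is Bernstein's inequality.
- For $0<h\le1$, the unit ball and sphere of $\mathbb R^d$ have $h$-nets of at most $(3/h)^d$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on a $1/4$-net of the sphere.

For $I$ equal to the whole sample or a half of study $m$, put $H^w_{m,I}(b)=|I|^{-1}\sum_{i\in I}w(b^{\mathsf T}X_i,Y_i)X_iX_i^{\mathsf T}$.

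**Lemma 2.** *Assume Conditions 1–3 and let $w$ have order $q\ge2$. With probability tending to one,*

$$
|u^{\mathsf T}\{H^w_{m,I}(b)-\bar H_m\}v|\le C\big(\varepsilon+\|b-\beta_0^{(m)}\|_2\big)\|u\|_2\|v\|_2
$$

*for all $m$ and $I$, and all $u,v,b$ with at most $2k$ nonzero entries each and $\|b-\beta_0^{(m)}\|_2\le1$.*

*Proof.* Divide the inequality in Definition 1 by $|t|$ and let $t\to0$. Bounded convergence gives $\mathsf E\{w(\eta,Y)\mid X\}=\mathsf E\{f''(\eta,Y)\mid X\}$. For fixed $b$ and a unit vector $u$, it follows that

$$
|u^{\mathsf T}\{\mathsf EH^w_{m,I}(b)-\bar H_m\}u|
\le K\,\mathsf E\{|X^{\mathsf T}(b-\beta_0^{(m)})|(u^{\mathsf T}X)^2\}
\le C\|b-\beta_0^{(m)}\|_2.
$$

Because $w$ is bounded, $w(b^{\mathsf T}X,Y)(u^{\mathsf T}X)^2$ has bounded sub-exponential norm. For a constant $C'$ and large $n$, its average deviates from its mean by more than $C'\varepsilon$ with probability at most $2\exp(-cC'^2s_0\log p)$.

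Consider each coordinate set $J\supseteq\mathcal S_0$ with $|J|\le7k$. In $\mathbb R^J$, take a $1/4$-net of the unit sphere and an $h$-net of the unit ball around $\beta_0^{(m)}$, with $h=p^{-3/2}N^{-4}$. By Condition 3, the number of choices of $m,I,J$ and net points is at most $\exp(Cs_0\log p)$. For large $C'$, a union bound proves the claim, in operator norm on $\mathbb R^J$, for every $b$ in the net.

Markov's inequality gives $\max_{m,i}\|X_i^{(m)}\|_2\le N\sqrt p$ with probability at least $1-C/N$. On this event, moving $b$ by at most $h$ changes $H^w_{m,I}(b)$ by at most $Kh(N\sqrt p)^3=K/N=O(\varepsilon)$ in operator norm. ∎

**Lemma 3.** *Assume Condition 3. Let $(X_i^{(m)},\xi_i^{(m)})$, $i\in I_m$, $m\le M$, be independent pairs, with $|I_m|\le Kn$, covariates as in Condition 1, and uniformly bounded $\|\xi_i^{(m)}\|_{\psi_2}$. Put $\zeta^{(m)}=n^{-1}\sum_{i\in I_m}\{\xi_iX_i-\mathsf E(\xi_iX_i)\}$. With probability tending to one, uniformly over such laws,*

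$$
\max_{m,j}|\zeta_j^{(m)}|\le C(\log p/n)^{1/2},\qquad \|\zeta\|_{(2k)}\le Cr.
$$

*Proof.* Bernstein's inequality and a union bound give the first claim. They also give

$$
\max_j\Big|M^{-1}\sum_m\zeta_j^{(m)}\Big|\le C(\log p/N)^{1/2}\le Cr/\sqrt{s_0},
$$

where the last step uses (5).

Let $\chi_{mj}=n(\zeta_j^{(m)})^2\mathbf 1\{|\zeta_j^{(m)}|\le1\}$. Bernstein's inequality gives $\mathsf P(\chi_{mj}>t)\le2e^{-ct}$, so $\mathsf E\exp(c\chi_{mj}/3)\le2$. By independence across studies and Markov's inequality, $\max_j\sum_m\chi_{mj}\le C(M+\log p)$ with probability at least $1-1/p$. On the event of the first claim, the truncation is inactive for large $n$. Therefore

$$
\max_j\Big\{M^{-1}\sum_m(\zeta_j^{(m)})^2\Big\}^{1/2}\le C\{(M+\log p)/N\}^{1/2}=C\gamma r/\sqrt{s_0}.
$$

Each block thus satisfies $\|\zeta_g\|\le C\gamma_gr/\sqrt{s_0}$. Summing squares over a set of size at most $2k$ proves the second claim. ∎

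### A.3 Proofs of Proposition 1 and Theorems 1–2

*Proof of Proposition 1.* The weight is bounded by $1/2$ and is $1/8$-Lipschitz. Put $\pi_0=\sigma(\eta)$, $\pi_t=\sigma(\eta+t)$ and $\bar w=\mathsf E\{w(\eta+t,Y)\mid X\}$. The numbers $\pi_t(1-\pi_0)$ and $\pi_0(1-\pi_t)$ have sum $2\bar w$, difference $\pi_t-\pi_0$ and ratio $e^t$. Hence $\pi_t-\pi_0=2\bar w\tanh(t/2)$. The left side of the inequality in Definition 1 is therefore

$$
\bar w\,|2\tanh(t/2)-t|\le|t|^3/24.\qquad∎
$$

*Proof of Theorems 1 and 2.* All statements below hold with probability tending to one.

**Step 1: local fits.** Condition 2 permits differentiation under the expectation, so $\mathsf E\{f'(\eta,Y)X\}=0$. Apply Lemma 3 with $\xi=f'(\eta,Y)$, to the whole samples and to each half. It gives

$$
\|\nabla\widehat{\mathcal L}(\beta_0)\|_{(2k)}\le Cr. \tag{7}
$$

For large $C_1$, its first claim also gives (i) of Lemma 1 for every local LASSO. There $R=O(\varepsilon)$, so Lemma 2 with $w=f''$ gives (ii). Each local fit is therefore within $C\varepsilon$ of $\beta_0^{(m)}$, and the two vectors together have at most $k$ nonzero coordinates.

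For either method, Lemma 2 now yields

$$
|u^{\mathsf T}(H_m-\bar H_m)v|\le C\varepsilon\|u\|_2\|v\|_2 \tag{8}
$$

whenever $u$ and $v$ have at most $2k$ nonzero entries. By (8) for $\widehat H_m$ and the Cauchy–Schwarz inequality,

$$
\mathcal E(v)\le C\|v\|\quad\text{for every $2k$-sparse array }v. \tag{9}
$$

The next two steps prove that

$$
\|\nabla F(\beta_0)-\nabla\widehat{\mathcal L}(\beta_0)\|_{(2k)}\le C(\varepsilon^q+\varepsilon r). \tag{10}
$$

**Step 2: the SHIR remainder.** With $\Delta_m=\widehat b_m-\beta_0^{(m)}$,

$$
H_m\beta_0^{(m)}-g_m-\nabla\widehat{\mathcal L}_m(\beta_0^{(m)})
=\int_0^1\{\nabla^2\widehat{\mathcal L}_m(\beta_0^{(m)}+t\Delta_m)-\widehat H_m\}\Delta_m\,dt.
$$

By Lemma 2, both matrices in the integrand are within $C\varepsilon$ of $\bar H_m$ on sparse vectors. For a $2k$-sparse array $v$, the inner product of the display with $v^{(m)}$ is thus at most $C\varepsilon^2\|v^{(m)}\|_2$ in absolute value. Averaging with weights $n_m/N$ proves (10) with $q=2$.

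**Step 3: the reweighted remainder.** Put $t_i=a_i-\eta_i$ and

$$
e_i=f'(\eta_i+t_i,Y_i)-f'(\eta_i,Y_i)-t_iw(\eta_i+t_i,Y_i).
$$

By (3), the $m$th component of $\nabla F(\beta_0)-\nabla\widehat{\mathcal L}(\beta_0)$ is $n^{-1}\sum_ie_iX_i$.

Consider the sum over the first halves. Condition on all second halves, on the event that their fits are within $C\varepsilon$ of the truth. The first-half observations remain independent, with $\|t_i\|_{\psi_2}\le C\varepsilon$ and $|e_i|\le2K|t_i|$. Lemma 3 with $\xi_i=e_i/\varepsilon$ bounds the centered sum by $C\varepsilon r$ in $\|\cdot\|_{(2k)}$. For the conditional mean, Definition 1 and the Cauchy–Schwarz inequality give

$$
|\mathsf E(e_iX_i^{\mathsf T}u)|\le K\,\mathsf E\big(|t_i|^q|X_i^{\mathsf T}u|\big)\le C\varepsilon^q\|u\|_2
$$

for every $u$. Exchanging the halves and adding the bounds proves (10).

**Step 4: conclusion.** By (7) and (10), condition (i) of Lemma 1 holds for (2) when $C_2$ is large. The Hessian of (2) is constant, so (8) gives (ii) for any radius. The minimizer is therefore unique, and its error is a $k$-sparse array of norm at most $C(r+\varepsilon^q)$. Inequality (9) completes the proof. ∎

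### A.4 Proof of Theorem 3

Apply Lemma 1 to $\widehat{\mathcal L}$. Condition (i) follows from (7). Since $R=O(r)$, every array within $R$ of $\beta_0$ satisfies

$$
\max_m\|\beta^{(m)}-\beta_0^{(m)}\|_2\le C\sqrt M\,r=o(1).
$$

Lemma 2 then gives (ii). Hence $b=\widehat\beta_{\rm IPD}$ is unique, and $v=b-\beta_0$ is $k$-sparse with $\|v\|\le Cr$. With (9), this proves the first bound.

The difference $d=\widehat\beta-b$ is $2k$-sparse. The two problems have the same penalty, so monotonicity of $\partial\rho$ gives $\langle\nabla F(\widehat\beta)-\nabla\widehat{\mathcal L}(b),d\rangle\le0$. By (8),

$$
\kappa\|d\|^2\le\langle\nabla F(\widehat\beta)-\nabla F(b),d\rangle
\le\|\nabla\widehat{\mathcal L}(b)-\nabla F(b)\|_{(2k)}\|d\|.
$$

Now write

$$
\nabla\widehat{\mathcal L}(b)-\nabla F(b)
=\{\nabla\widehat{\mathcal L}(\beta_0)-\nabla F(\beta_0)\}
+\int_0^1\{\nabla^2\widehat{\mathcal L}(\beta_0+tv)-\nabla^2F\}v\,dt.
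$$

The first term is bounded by (10). By Lemma 2 and (8), the integral has $\|\cdot\|_{(2k)}$-norm at most $C(\varepsilon+\sqrt M\,r)r$. Finally, (5) implies $\varepsilon\le\sqrt M\,r$. Thus $\|d\|\le C(\varepsilon^q+\sqrt M\,r^2)$, and (9) gives the second bound. ∎

### A.5 Proof of Theorem 4

We construct two logistic models for one study. Their coefficients differ by order $\varepsilon^q$, but their summaries cannot be reliably distinguished.

**Step 1: two covariates.** Put $\theta=\varepsilon$. Let $Z$ be uniform on $\{-1,1\}$ and independent of $Y$.

*For $q=2$,* let $\mathsf P(Y=1)=1/3$ and

$$
T\mid Y,Z\ \sim\ \mathcal N\big\{(Y-\tfrac13)\theta(2+Z),\ 2+Z\big\}.
$$

Then $\mathsf E(T\mid Z)=0$. By Bayes' formula, the log odds of $Y$ given $(T,Z)$ are

$$
-\log2-\theta^2/3+\theta T+\vartheta Z,\qquad \vartheta=-\theta^2/6.
$$

*For $q=3$,* let $\mathsf P(Y=1)=1/2$. Let $\psi$ be the cumulant generating function of $\nu=\frac12\delta_{-1}+\frac12\mathcal N(1,1)$. It has $\psi'(0)=0$ and $\psi''(0)=\psi'''(0)=3/2$. Given $(Y,Z)$, draw $V$ from the tilted law $e^{tx-\psi(t)}\nu(dx)$ with $t=Z(Y-\frac12)\theta$. Set

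$$
T=Z(V-v_0),\qquad v_0=\tfrac12\{\psi'(\theta/2)+\psi'(-\theta/2)\}.
$$

Then $\mathsf E(T\mid Y,Z)=(Y-\frac12)\{\psi'(\theta/2)-\psi'(-\theta/2)\}$. This does not depend on $Z$, so $\mathsf E(ZT\mid Y)=0$. The log odds are $\theta T+\vartheta Z$, where

$$
\vartheta=\theta v_0-\psi(\theta/2)+\psi(-\theta/2)=\theta^3/8+O(\theta^5).
$$

In both cases $|\vartheta|\asymp\varepsilon^q$, $\mathsf ET=\mathsf E(ZT)=0$ and $\mathsf E(YT)=O(\theta)$. Call this law $\mathsf P_+$. Let $\mathsf P_-$ be the law obtained by reversing the sign of $Z$. It is logistic with $-\vartheta$ in place of $\vartheta$.

**Step 2: embedding in $p$ dimensions.** Let $u,u'\in\mathbb R^{p-1}$ be unit vectors, each with equal positive entries on its support. Take the supports disjoint, with $d=\lfloor s_\alpha/2\rfloor$ coordinates for $u'$ and $s_0-1-d\ge s_0/4$ for $u$. For an independent $W\sim\mathcal N(0,I_{p-1})$, set

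$$
X=\big(1,\ Tu+Zu'+(I-uu^{\mathsf T}-u'u'^{\mathsf T})W\big).
$$

The slopes are $\theta u\pm\vartheta u'$. Every assignment of $\mathsf P_\pm$ to the studies therefore satisfies the sparsity bounds.

The vector $X$ is sub-Gaussian with an absolute constant, and $\mathsf EXX^{\mathsf T}\succeq I$ for small $\theta$. The log odds differ from $\operatorname{logit}(\mathsf EY)$ by at most $C\theta(1+|T|)$. Hence $\bar H_m$ is within $O(\theta)$ of $\operatorname{Var}(Y)\,\mathsf EXX^{\mathsf T}$ in operator norm. Conditions 1–2 follow.

**Step 3: reduction of the summaries.** For $j\ge2$, we have $\mathsf EX_j=0$ and $|\mathsf E(YX_j)|\le C\theta/\sqrt{s_0}=C(\log p/n)^{1/2}$. For large $C_1$, with probability $1-o(1)$ in a given study, the whole sample and both halves satisfy

$$
\max_{j\ge2}\Big||I|^{-1}\sum_{i\in I}(Y_i-\bar Y_I)X_{ij}\Big|<\lambda_m,\qquad 0<\bar Y_I<1.
$$

By the optimality conditions, each LASSO fit then has zero slopes and intercept $\operatorname{logit}\bar Y_I$. On this event the summary is a fixed function of the following statistics from each half:

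- for $q=2$, the sums $\sum X_iX_i^{\mathsf T}$ and $\sum Y_iX_i$;
- for $q=3$, the sums $\sum_{Y_i=y}X_iX_i^{\mathsf T}$ for $y=0,1$.

Fix a half, of size $\ell$. For $q=2$, let $\mathbb D$ have rows $(1,Y_i,Z_i,T_i)$ and let $\mathbb W$ have rows $W_i^{\mathsf T}$. The statistics are functions of $\mathbb D^{\mathsf T}\mathbb D$, $\mathbb D^{\mathsf T}\mathbb W$ and $\mathbb W^{\mathsf T}\mathbb W$. The law of $\mathbb W$ is invariant under left multiplication by orthogonal matrices. So the conditional law of the statistics given $\mathbb D$ depends only on $\mathbb D^{\mathsf T}\mathbb D$, in the same way under both models. For $q=3$, apply this argument within each response class.

It therefore suffices to compare the laws of the four cell counts of $(Y,Z)$ together with a vector $U$, which consists of:

- for $q=2$, the sums of $T_i$, $Y_iT_i$, $Z_iT_i$ and $T_i^2$;
- for $q=3$, the sums of $T_i$, $Z_iT_i$ and $T_i^2$ within each response class.

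The counts have the same law under both models. By Step 1, $\mathsf E_+U=\mathsf E_-U$.

**Step 4: overlap of the two laws.** Let $A\in\mathbb R^8$ list the sums of $T_i$ and $T_i^2$ in the four cells. Then $U=LA$ for a fixed linear map $L$. By Chebyshev's inequality, all four counts are within $2\sqrt\ell$ of their means with probability at least $3/4$. Fix such counts. We claim that, under either model, the conditional law of $(A-\mathsf E_\pm A)/\sqrt\ell$ dominates $c$ times the uniform law on $[-1,1]^8$. Here $\mathsf E_\pm A$ is the unconditional mean.

The cells are conditionally independent, so consider one of them. There $T$ has law $\varpi\delta_{t_0}+(1-\varpi)\mathcal N(a,\tau^2)$, with $0\le\varpi\le3/4$, bounded $t_0$ and $a$, and $1\le\tau^2\le3$. With probability at least $3/4$, the number $\ell_*$ of Gaussian draws is within $\sqrt\ell$ of its conditional mean. In that case $\ell_*\asymp\ell$.

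Given $\ell_*$, the sum $\Sigma_1$ and the centered sum of squares $\Sigma_2$ of these draws are independent, with laws $\mathcal N(\ell_*a,\ell_*\tau^2)$ and $\tau^2\chi^2_{\ell_*-1}$. Up to a fixed shift from the atoms, the cell's two entries of $A$ are $(\Sigma_1,\Sigma_2+\Sigma_1^2/\ell_*)$. This transformation has Jacobian one. Values of the two entries within $\sqrt\ell$ of their unconditional means correspond to

$$
\Sigma_1=\ell_*a+O(\sqrt\ell),\qquad \Sigma_2=\ell_*\tau^2+O(\sqrt\ell).
$$

Both densities are at least $c/\sqrt\ell$ on these ranges, the second by Stirling's formula. This proves the claim.

Since $L\mathsf E_+A=L\mathsf E_-A$, the two laws of the counts and $U$ dominate a common measure of mass at least $c$. The halves are independent, and the exceptional event in Step 3 has probability $o(1)$. For large $n$, the two laws of a study's summary thus have total variation distance at most $1-c_0$, for a constant $c_0>0$.

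**Step 5: combining the studies.** Assign $\mathsf P_+$ or $\mathsf P_-$ to each study by independent fair signs, and put $v=\widehat\beta-\beta_0$. For $j$ in the support of $u'$, the true coefficient is $\pm\vartheta/\sqrt d$. If $|v_j^{(m)}|<|\vartheta|/\sqrt d$, the estimate identifies the sign of study $m$. The other studies carry no information about that sign. By Step 4,

$$
\mathsf P\big(|v_j^{(m)}|\ge|\vartheta|/\sqrt d\big)\ge c_0/2.
$$

Let $\Phi$ be the fraction of these $dM$ pairs $(j,m)$ for which this event occurs. Since $0\le\Phi\le1$ and $\mathsf E\Phi\ge c_0/2$, we have $\mathsf P(\Phi\ge c_0/4)\ge c_0/4$. Moreover, because $\gamma\ge1$,

$$
\|v\|\ge\sqrt\Phi\,|\vartheta|,\qquad
\|v\|_\rho\ge\frac1M\sum_{j,m}|v_j^{(m)}|\ge\Phi\sqrt d\,|\vartheta|.
$$

Some fixed assignment of signs attains at least the average probability. As $d\asymp s_\alpha$ and $|\vartheta|\asymp\varepsilon^q$, the theorem follows. ∎
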